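# Tight additive approximation of the optimal statistical median under exponential time hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $K$ arrays of $T$ returns, the Optimal Median Problem of Benati and Rizzi asks for the convex combination with the largest median. We study the additive error with which it can be solved. Let the returns be scaled to $[0,1]$ and let $n=\max\{T,K\}$. For every fixed $\varepsilon>0$, a polynomial time algorithm attains half of the optimal median minus $\varepsilon$, and hence error $1/2+\varepsilon$. Under the Exponential Time Hypothesis (ETH), no constant error below $1/2$ is attainable in polynomial time. For $C_0/\sqrt n\le\varepsilon\le\varepsilon_0$, with suitable constants $C_0,\varepsilon_0$, error $\varepsilon$ is attainable in time $2^{O(\varepsilon^{-2}\log^2(\varepsilon^2n))}$. Under randomized Gap-ETH and mild regularity conditions on $\varepsilon(n)$, this exponent is optimal up to a constant factor. If the portfolio variance must not exceed $\sigma^2$, the polynomial time threshold rises from $1/2$ to $1$ under ETH. In that model the Markowitz portfolio has error at most $2\sigma$, and guaranteeing any smaller constant multiple of $\sigma$ is NP-hard.

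**Keywords** Median optimization · Quantile optimization · Median/variance portfolios · Additive approximation · Exponential Time Hypothesis

## 1 Introduction

Let $r^1,\dots,r^K\in\mathbf R^T$ be the returns of $K$ assets over $T$ periods. A portfolio is a vector $\lambda$ of nonnegative weights that sum to one, and its return array is $z=\sum_j\lambda_jr^j$. The Optimal Median Problem, introduced by Benati and Rizzi [8], is to choose $\lambda$ so that the median of $z$ is as large as possible.

The problem was proposed as a first step towards a Markowitz model in which a robust estimator replaces the mean. In [8] it is proved APX-hard and solved by branch&bound for $T$ up to about 40. Risk constraints are left for future work, and models that include them were later tested in [7].

APX-hardness does not tell an investor how much return an efficient method must lose. It concerns a ratio, which changes when a constant is added to all returns. Moreover, the gap in the instances of [8] is only an $O(1/K)$ fraction of the range of the data. The result is therefore compatible with a polynomial time algorithm that always comes within 1% of that range. Here we determine, under standard complexity hypotheses, which additive errors are attainable and in what time, with and without a variance constraint.

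The closest earlier work concerns sparse mixtures. Sampling, as in Althöfer [4] and Lipton, Markakis and Mehta [19], gives error $\varepsilon$ in time $K^{O(\varepsilon^{-2}\log T)}$ for returns in $[0,1]$. Cheng et al. [9] develop this method for general Lipschitz objectives. They obtain polynomial time schemes for noise stable objectives, which include a trimmed mean but not the median. They also prove planted clique hardness for a different Lipschitz objective. Diakonikolas, Kane and Manurangsi [10] study a related learning problem, in which the number of violated inequalities may be relaxed. Their lower bound has the form $K^{\Omega(\varepsilon^{-2})}$ in our notation. Without such a relaxation, Ahmed and Xie [3] approximate covering chance constraints within a ratio linear in the number of discarded scenarios. A threshold at $1/2$ is known for another problem, finding approximate Nash equilibria of high value, under the planted clique hypothesis [6].

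Section 2 fixes the notation. Throughout, $n=\max\{T,K\}$.

Section 3 contains three lower bounds. First, under ETH, no constant error below $1/2$ is attainable in polynomial time. Second, with a variance bound $\sigma^2$ the same holds for every constant error below $1$, and error $(2-\delta)\sigma$ is NP-hard for every $\delta>0$. Third, under randomized Gap-ETH, small errors $\varepsilon$ down to order $n^{-1/2}$ require time $2^{\Omega(\varepsilon^{-2}\log^2(\varepsilon^2n))}$.

Section 4 collects the bounds given by the mean and by sparse portfolios. The Markowitz portfolio has error at most $2\sigma$. So, unless P = NP, it already has the best worst-case guarantee, in units of $\sigma$, that a polynomial time method can give for the median/variance model.

Section 5 gives the algorithms. The main one attains half of the optimal median, minus any fixed $\varepsilon$, in polynomial time and without relaxing the rank. A second one, assembled from known tools, matches the third lower bound. Table 1 summarizes the results.

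**Table 1** Time needed for a given additive error, for returns in $[0,1]$

| Model | Error | Time | Hypothesis for the lower bound |
|---|---|---|---|
| Median | constant $>1/2$ | polynomial | – |
| Median | constant in $(0,1/2)$ | $n^{\Theta(\log n)}$ | Gap-ETH; superpolynomial under ETH |
| Median/variance | constant in $(0,1)$ | $n^{\Theta(\log n)}$ | Gap-ETH; superpolynomial under ETH |
| Median/variance | $(2+\delta)\sigma$ | polynomial | – |
| Median/variance | $(2-\delta)\sigma$ | superpolynomial | P ≠ NP |
| Both | $C_0/\sqrt n\le\varepsilon\le\varepsilon_0$, as in Theorem 12 | $2^{\Theta(\varepsilon^{-2}\log^2(\varepsilon^2n))}$ | randomized Gap-ETH |

## 2 Quantile optimization and additive error

Let $R$ be the rational $T\times K$ matrix with columns $r^1,\dots,r^K$, and let $\Delta$ be the set of portfolios. The *value* of row $i$ under $\lambda$ is $(R\lambda)_i$. For $z\in\mathbf R^T$, let $z_{[k]}$ be its $k$-th largest entry, $\bar z$ its mean, and $\operatorname{var}\{z\}=\frac1T\sum_i(z_i-\bar z)^2$. For odd $T$, $\operatorname{med}\{z\}=z_{[(T+1)/2]}$. We write $[N]=\{1,\dots,N\}$, and $\log$ has base 2.

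**Definition 1** Problem **MED** is
$$\max\{\operatorname{med}\{R\lambda\}:\lambda\in\Delta\}.\tag{1}$$
Problem **MEDV** is (1) with the additional constraint
$$\operatorname{var}\{R\lambda\}\le\sigma^2,\tag{2}$$
where the rational number $\sigma^2$ is part of the input. Only feasible instances are considered.

**Definition 2** Let $z^*$ be the optimal value. The *error* of a feasible portfolio is $z^*-\operatorname{med}\{R\lambda\}$. An instance is *normalized* if all entries of $R$ lie in $[0,1]$.

An increasing affine map of the entries normalizes any instance. The error is then a fraction of the range of the returns. All running times omit a factor polynomial in the input length.

**Lemma 1** *Let $A$ have $T_0$ rows and entries in $[0,1]$, and let $1\le k\le T_0$. Append $T_0-k$ rows of ones and $k-1$ rows of zeros. The resulting matrix $R$ satisfies $\operatorname{med}\{R\lambda\}=(A\lambda)_{[k]}$ for all $\lambda\in\Delta$.*

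*Proof* There are $2T_0-1$ rows, so the median is the $T_0$-th largest value. The appended ones take the first $T_0-k$ places, and the appended zeros take the last places. □

*Remark 1* With $O(T_0)$ constant rows, rank $k$ can be moved in the same way to any fixed rational quantile level in $(0,1)$. The lower bounds for **MED** therefore hold for Value-at-Risk at every such level. The algorithms of Sect. 5 work for every rank.

## 3 Inapproximability results

A 3-CNF formula with $M$ clauses is *$d$-bounded* if every variable occurs in at least one and at most $d$ clauses. It is *$g$-unsatisfiable* if every assignment violates at least $gM$ clauses. Gap-3SAT$(d,g)$ is the problem of distinguishing satisfiable from $g$-unsatisfiable $d$-bounded formulas. We take $d\ge3$ and $g\in(0,1)$ rational.

- *ETH* [15] states that 3SAT has no algorithm subexponential in the number of variables. By sparsification [15], the quasi-linear PCP theorem [11] and occurrence reduction [22], it implies that for some $d,g,C$, Gap-3SAT$(d,g)$ cannot be solved in time $2^{M/\log^CM}$.
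- *Gap-ETH* [12,20] states that for some $d,g$ and $c_0>0$, Gap-3SAT$(d,g)$ cannot be solved in time $2^{c_0M}$. The usual formulation asks only for linearly many clauses; the reduction of [22] bounds the occurrences at a constant factor in size. *Randomized Gap-ETH* also excludes bounded-error randomized algorithms.

### 3.1 Errors below one half

We split the variables into blocks of size about $\sqrt M$, in the spirit of [1]. As in distributed PCPs [2], a column sees a single position of an encoding. One family of rows forces the portfolio to spread out, a device that goes back to [4].

*The reduction* Fix a rational $\gamma\in(0,1/4)$. Choose integers $t$, $L$ and $1/\rho$ with
$$\frac2\gamma(1-g)^t<1,\qquad L=\Big\lceil\frac2\gamma\Big\rceil,\qquad 0<\frac\rho\gamma\le\frac{\gamma}{3tL^2},\tag{3}$$
and put $q=4^{1/\rho}$. Given a formula with $M$ clauses, let $N=\lceil\sqrt{3M}\rceil$. After adding unused variables, arrange the variables in $N$ blocks of size $N$.

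There is a map $\operatorname{enc}:\{0,1\}^N\to[q]^N$ such that the words of two distinct messages agree in at most $\rho N$ positions. Indeed, at most $2^Nq^{(1-\rho)N}=q^N/2^N$ words agree with a given word in $\rho N$ or more positions. Greedy selection therefore finds $2^N$ suitable words, in time $2^{O(N)}$.

The columns are the pairs $(u,w)$ with $u\in[N]$ and $w\in[q]^N$. Those with first coordinate $u$ form *sector* $u$. For a block $\beta$ and $a\in\{0,1\}^N$, let
$$X(\beta,a)=\{(u,w):w_\beta=\operatorname{enc}(a)_u\}.$$
There are two kinds of rows.

- *Test rows.* For each of the $M^t$ ordered $t$-tuples $\Gamma$ of clauses, let $\mathcal B(\Gamma)$ be the set of at most $3t$ blocks that contain its variables. For each assignment $a=(a_\beta)_{\beta\in\mathcal B(\Gamma)}$ that satisfies all clauses of $\Gamma$, row $(\Gamma,a)$ is the indicator of $\bigcap_{\beta\in\mathcal B(\Gamma)}X(\beta,a_\beta)$. Let $P$ be the number of test rows. We may assume that every tuple has a row, since otherwise the formula is plainly unsatisfiable.
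- *Spreading rows.* For each $I\subseteq[N]$ with $|I|\le\gamma N$, take $P$ copies of the row that is 0 on the sectors in $I$ and 1 elsewhere. Let $Q$ be their total number.

Call this matrix $A$, and put $k=Q+M^t$. Its size and construction time are $2^{O(\sqrt M)}$.

**Lemma 2** *If the formula is satisfiable, some portfolio gives weight $1/N$ to every sector and value 1 to $M^t$ test rows. For this portfolio, $(A\lambda)_{[k]}\ge1-\gamma$.*

*Proof* Let $(a_\beta)_{\beta\in[N]}$ be a satisfying assignment. In sector $u$, put weight $1/N$ on the column with $w_\beta=\operatorname{enc}(a_\beta)_u$ for all $\beta$. For every $\Gamma$, the restriction of the assignment defines a test row of value 1. A spreading row has value $1-|I|/N\ge1-\gamma$. □

**Lemma 3** *Let the formula be $g$-unsatisfiable. Let $\mu\ge0$ be a vector of column weights with total at most 1, in which every sector has weight at most $1/(\gamma N)$. Then fewer than $M^t$ test rows have value at least $\gamma$ under $\mu$.*

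*Proof* For $a\ne a'$, the set $X(\beta,a)\cap X(\beta,a')$ lies in at most $\rho N$ sectors, so it has weight at most $\rho/\gamma$. Let
$$\mathcal L_\beta=\{a:\mu(X(\beta,a))\ge\gamma\}.$$
This list has fewer than $L$ members. Otherwise, by (3), the union of $L$ of the sets would have weight at least $L\gamma-L^2\rho/(2\gamma)>1$.

Call a column *ambiguous for $\beta$* if it lies in $X(\beta,a)$ for two members $a$ of $\mathcal L_\beta$. These columns have total weight at most $L^2\rho/(2\gamma)\le\gamma/(6t)$.

Each column $j$ defines an assignment $x^j$ to all variables. On block $\beta$ it is the unique $a\in\mathcal L_\beta$ with $j\in X(\beta,a)$ if there is exactly one, and it is zero otherwise.

Suppose that row $(\Gamma,a)$ has value at least $\gamma$. Then $a_\beta\in\mathcal L_\beta$ for every $\beta\in\mathcal B(\Gamma)$. Remove from the support of the row all columns that are ambiguous for one of these blocks. Weight at least $\gamma/2$ remains, and every remaining column $j$ has $x^j=a$ on $\mathcal B(\Gamma)$. For fixed $\Gamma$, different assignments $a$ thus leave disjoint sets of columns. Hence the number of rows of $\Gamma$ with value at least $\gamma$ is at most
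$$\frac2\gamma\,\mu(\{j:x^j\text{ satisfies }\Gamma\}).$$
Each $x^j$ satisfies at most $(1-g)^tM^t$ tuples. Summing over $\Gamma$ gives at most $(2/\gamma)(1-g)^tM^t<M^t$ rows. □

**Lemma 4** *If the formula is $g$-unsatisfiable, then $(A\lambda)_{[k]}<1/2+\gamma$ for every portfolio.*

*Proof* Suppose that $k$ rows have value at least $1/2+\gamma$. Every spreading row reaches this value, since otherwise at most $(Q-P)+P<k$ rows would. At least $M^t$ test rows reach it as well.

Fewer than $\gamma N$ sectors have weight above $1/(\gamma N)$. By their spreading row, their total weight is at most $1/2-\gamma$. Set the weights in these sectors to zero. At least $M^t$ test rows still have value at least $2\gamma$, which contradicts Lemma 3. □

**Theorem 5** *Fix $\varepsilon<1/2$. Under ETH, no polynomial time algorithm solves* **MED** *with error $\varepsilon$, even on 0–1 matrices. Under Gap-ETH, there is $c>0$, depending on $\varepsilon$, such that time $n^{c\log n}$ does not suffice.*

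*Proof* Choose $\gamma$ with $\varepsilon\le1/2-2\gamma$, and apply Lemma 1 to $A$. By Lemmas 2 and 4, a portfolio with error $\varepsilon$ has median at least $1/2+\gamma$ exactly in the satisfiable case. Since $\log n=O(\sqrt M)$, polynomial time becomes $2^{O(\sqrt M)}$, and time $n^{c\log n}$ becomes $2^{O(cM)}$. □

*Remark 2* The instance itself shows where $1/2$ comes from. Every test row contains at least a fraction $q^{-3t}$ of the columns, and $P\ge2^{N-3t}M^t$. For large $N$, some column therefore lies in $M^t$ test rows. Put half of the wealth on that column and spread the rest uniformly. This gives $(A\lambda)_{[k]}\ge(1-\gamma)/2$ whether or not the formula is satisfiable. Section 5.1 shows that every instance admits such a two-part portfolio.

### 3.2 The median/variance model

The concentrated position of Remark 2 can be excluded by linear side constraints. The next lemma shows that a single variance constraint can enforce them.

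**Lemma 6** *Fix a rational $\gamma\in(0,1/4)$. Let $W\ge1$, $\xi\in(0,1]$, $A\in[0,W]^{P\times K}$, $B\in[-1,1]^{G\times K}$ with $G\ge1$, and $1\le k\le P$. Call a portfolio regular if $B\lambda=0$ and $A\lambda\le\mathbf 1$. In time polynomial in the input length, $W$ and $1/\xi$, one can construct a matrix $R$ with entries in $[0,W]$ and a bound $\sigma^2\le1/4$ such that:*

(i) *every regular portfolio satisfies (2), and it has median 1 if $(A\lambda)_{[k]}=1$;*

(ii) *every portfolio that satisfies (2) has $\|B\lambda\|_\infty\le\xi$, and if its median exceeds $\gamma$ then $(A\lambda)_{[k]}>\gamma$.*

*Proof* Put $Q=\lceil8PW^2/(\gamma\xi)^2\rceil$ and $J=P+2GQ+1-2k$. The matrix $R$ consists of:

- the rows of $A$;
- $Q$ copies of each of $\gamma(\mathbf 1+b)/2$ and $\gamma(\mathbf 1-b)/2$, for every row $b$ of $B$;
- $J$ rows of ones.

Then $T$ is odd and $(T+1)/2=J+k$. Rows of the second kind have values in $[0,\gamma]$. This proves both statements about the median.

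Let $z^0$ be the array that equals $0$, $\gamma/2$ and $1$ on the three kinds of rows, and let $S_0\le T$ be its sum. For a portfolio $\lambda$, let $S_1$ and $S_2$ be the sum and the sum of squares of the entries of $A\lambda$. Expanding the variance gives
$$T\operatorname{var}\{R\lambda\}=T\operatorname{var}\{z^0\}+\frac{Q\gamma^2}2\|B\lambda\|_2^2+S_2-\frac{S_1(2S_0+S_1)}T.\tag{4}$$
Here $0\le S_2\le PW^2$. Since $0\le S_1\le PW\le T$, the last fraction lies in $[0,3PW]$. Define
$$\sigma^2=\min\{1/4,\ \operatorname{var}\{z^0\}+PW^2/T\}.$$

A regular portfolio has all values in $[0,1]$, and hence variance at most $1/4$. By (4) it also meets the second bound in the minimum. Conversely, (2) and (4) give $(Q\gamma^2/2)\|B\lambda\|_2^2\le4PW^2$, so $\|B\lambda\|_2\le\xi$. □

**Theorem 7** *Fix $\varepsilon<1$. Under ETH, no polynomial time algorithm solves normalized* **MEDV** *with error $\varepsilon$. Under Gap-ETH, there is $c>0$, depending on $\varepsilon$, such that time $n^{c\log n}$ does not suffice.*

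*Proof* Take $\gamma<\min\{1/4,1-\varepsilon\}$. In Lemma 6, let $A$ consist of the test rows of Sect. 3.1, with $W=1$, $k=M^t$ and $\xi=1/N$. Let row $u$ of $B$ be the indicator of sector $u$ minus $\mathbf 1/N$. The uniform portfolio is regular, so the instance is feasible.

If the formula is satisfiable, then $z^*=1$ by Lemma 2. Every feasible portfolio has sector weights at most $2/N\le1/(\gamma N)$. So if the formula is $g$-unsatisfiable, then $z^*\le\gamma$ by Lemma 3. The size is still $2^{O(\sqrt M)}$, and we conclude as in Theorem 5. □

When the error is measured in units of $\sigma$, a weaker assumption suffices.

**Theorem 8** *Fix $\delta\in(0,2)$. Unless* P = NP, *no polynomial time algorithm solves* **MEDV** *with error $(2-\delta)\sigma$.*

*Proof* Take a rational $0<\gamma<\min\{1/4,\delta/2\}$. We use the PCP and parallel repetition theorems [5,23] in the following form. For a suitable fixed label set, given $k$ constraints, each on two distinct vertices, it is NP-hard to distinguish whether some labeling satisfies all constraints or every labeling satisfies fewer than $\gamma^2k/16$. We may assume that every constraint allows some pair of labels.

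Introduce $x_{u,a}\ge0$ for each vertex $u$ and label $a$. Introduce $y_{e,a,b}\ge0$ for each constraint $e$, on vertices $u,u'$, and each pair $(a,b)$ that it allows. Consider the system
$$\sum_ax_{u,a}=1,\qquad y_{e,a,b}\le x_{u,a},\qquad y_{e,a,b}\le x_{u',b}.\tag{5}$$
Turn the inequalities into equations with nonnegative slack variables, and let $W$ be the total number of variables. In every solution all variables lie in $[0,1]$.

Use one column for each variable and one extra column. Represent variable $j$ by $W\lambda_j$, and the constant 1 by $\sum_j\lambda_j$. Dividing the equations by $2W$ gives a system $B\lambda=0$ with entries in $[-1,1]$. Let the rows of $A$ return the variables $y_{e,a,b}$, and apply Lemma 6 with $\xi=\gamma/(4W)$.

Every solution of (5) gives a regular portfolio, with the remaining weight on the extra column. Any labeling together with $y=0$ is a solution, so the instance is feasible. A labeling that satisfies all constraints allows $k$ of the variables $y$ to equal 1, and then $z^*\ge1$.

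Now suppose that a feasible portfolio has median above $\gamma$. It satisfies each equation of the system to within $\gamma/2$, and at least $k$ variables $y_{e,a,b}$ exceed $\gamma$. For each of them, $x_{u,a}$ and $x_{u',b}$ exceed $\gamma/2$. At each vertex at most $4/\gamma$ labels have $x_{u,a}>\gamma/2$. Choose one of these uniformly and independently, or any label if there is none. The expected number of satisfied constraints is at least $k\gamma^2/16$. Hence $z^*\le\gamma$ in the negative case.

Since $(2-\delta)\sigma\le1-\delta/2<1-\gamma$, the algorithm would distinguish the two cases. □

### 3.3 Small errors

Section 3.1 does not give the right dependence on $\varepsilon$. For that we use rows with random signs, an idea that also appears in [10]. Our rows reach the target only in the far tail of their distribution. This is what produces the second logarithm in the exponent. We need three known facts.

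**Theorem 9** *Let $\omega_1,\omega_2,\dots$ be independent uniform signs.*

(i) (Kolmogorov; see [17, Lemma 8.1]) *For every $\kappa>0$ there is $C$ such that, whenever $C\le x\le\sqrt s/C$,*
$$\Pr\{\omega_1+\dots+\omega_s\ge x\sqrt s\}\ge e^{-(1+\kappa)x^2/2}.$$

(ii) (Montgomery-Smith [21]) *For $\delta\in\mathbf R^N$ and $y>0$, let $\mathcal K(\delta,y)=\min\{\|\delta'\|_1+y\|\delta''\|_2:\delta'+\delta''=\delta\}$. There is an absolute constant $c_1\ge1$ such that, for $\delta\neq0$,*
$$\Pr\Big\{\sum_u\omega_u\delta_u>\mathcal K(\delta,y)/c_1\Big\}\ge c_1^{-1}e^{-c_1y^2}.$$

(iii) (Li, Long and Srinivasan [18]; see [13]) *There is an absolute constant $c_2$ with the following property. Let $0<p\le1/2$, and draw at least $c_2Dp^{-1}\log(1/p)$ independent points from a distribution on $\mathbf R^D$. With probability at least $0.99$, for every open or closed halfspace, the sample frequency differs from its probability $\pi$ by at most $\max\{\pi,p\}/4$.*

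*The reduction* The input is a $d$-bounded formula with $M$ clauses and an integer $\ell$ with
$$\ell_0\le\ell\le\sqrt{\eta M}.\tag{6}$$
Here $\ell_0$ is sufficiently large and $\eta>0$ is sufficiently small. They, and all implied constants below, depend only on $d$ and $g$.

Split the clauses into as few groups of size at most $\ell$ as possible, and do the same with the variables. The total number $N$ of groups satisfies $M/\ell\le N\le6M/\ell$. Each group has its own *sector* of columns.

- A column of a variable group assigns a truth value $\pm1$ to each of its variables.
- A column of a clause group chooses, separately for each of its clauses, a satisfying assignment of that clause.

Thus $K\le7^\ell N$.

An *incidence* is a pair consisting of a clause and one of its variables. Let $\mathcal E$ be the set of incidences, so $M\le|\mathcal E|\le3M$. Each incidence meets two groups, and each group meets at most $d\ell$ incidences. For $e\in\mathcal E$, define $h_e\in\{-1,0,1\}^K$ as follows. On the sector of the clause, $h_e$ is the value given to the variable by the assignment chosen for that clause. On the sector of the variable, it is the value of the variable. Elsewhere it is zero.

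Put
$$\kappa=\frac g{42},\qquad s=\Big\lfloor\frac{gM}{12d\ell}\Big\rfloor,\qquad\tau=\lceil\sqrt{s\ell}\,\rceil,\qquad x=\frac\tau{\sqrt s},\qquad v_0=\frac{2\tau}N.$$
By (6) we have $s=\Theta(M/\ell)$, $\ell\le x^2\le4\ell$, $x^2/s=O(\eta)$ and $v_0=\Theta(\ell/\sqrt M)$. In particular, $v_0\le1$ and Theorem 9(i) applies. Choose a power of two $p$ with $\frac14e^{-(1+\kappa)x^2/2}\le p\le e^{-(1+\kappa)x^2/2}$.

To generate a *random test row*, choose $e_1,\dots,e_s$ successively, each uniformly among the incidences that share no group with an earlier one. At every step at most $2sd\ell\le g|\mathcal E|/6$ incidences are excluded. The row is
$$h=\sum_{l=1}^s\omega_lh_{e_l}.$$
The supports of the summands are disjoint, so its entries lie in $\{-1,0,1\}$.

For a portfolio $\lambda$, let $\delta_u$ be the weight of sector $u$ minus $1/N$.

**Lemma 10** (i) *If the formula is satisfiable, some portfolio has $\delta=0$ and $\Pr\{h\cdot\lambda\ge v_0\}\ge p$.*

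(ii) *If the formula is $g$-unsatisfiable, every portfolio with $\mathcal K(\delta,2x)\le\kappa v_0$ has $\Pr\{h\cdot\lambda\ge(1-\kappa)v_0\}\le p/8$.*

*Proof* (i) In each sector, put weight $1/N$ on the column given by a fixed satisfying assignment. Then $h_e\cdot\lambda=\pm2/N$ for every $e$, and the claim is Theorem 9(i).

(ii) The portfolio induces a distribution on each sector; choose it arbitrarily if the sector has weight zero. Let $\lambda'$ have the same distributions, with all sector weights equal to $1/N$. We first bound $h\cdot\lambda'$ and then $h\cdot(\lambda-\lambda')$.

Put $f_e=(N/2)\,h_e\cdot\lambda'\in[-1,1]$. Draw one column from each sector according to its distribution. Every incidence then receives two signs, and $f_e$ is the expectation of their average. By Jensen's inequality, $f_e^2$ is at most the probability that the two signs agree. In every outcome, the variable columns define an assignment that violates at least $gM$ clauses. Each such clause has an incidence whose signs disagree. So the average of $f_e^2$ over $\mathcal E$ is at most $1-g/3$. Conditionally on any earlier choices,
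$$\mathbb E f_{e_l}^2\le\frac{1-g/3}{1-g/6}\le1-\frac g6=1-7\kappa.$$

Let $\theta=x/\sqrt s$. For small $\eta$ and $|f|\le1$ we have
$$\cosh(\theta f)-1\le f^2(\cosh\theta-1)\le f^2(1+\kappa)\theta^2/2.$$
Successive conditioning gives $\mathbb E\exp(\theta\sum_l\omega_lf_{e_l})\le e^{(1-6\kappa)x^2/2}$. Since $\theta\tau=x^2$, Markov's inequality yields
$$\Pr\{h\cdot\lambda'\ge(1-2\kappa)v_0\}=\Pr\Big\{\sum_l\omega_lf_{e_l}\ge(1-2\kappa)\tau\Big\}\le e^{-(1+2\kappa)x^2/2}.\tag{7}$$

Now fix $e_1,\dots,e_s$, and let $u_l,u_l'$ be the two groups of $e_l$. These $2s$ groups are distinct, and
$$h\cdot(\lambda-\lambda')=\sum_l\omega_l\,(b_{u_l}\delta_{u_l}+b_{u'_l}\delta_{u'_l}),$$
where $b_u\in[-1,1]$ is the mean of the corresponding $h_{e_l}$ on sector $u$. Write $\delta=\delta'+\delta''$ with $\|\delta'\|_1+2x\|\delta''\|_2\le\kappa v_0$. The contribution of $\delta'$ is at most $\|\delta'\|_1$. The contribution of $\delta''$ is a sum of signs whose squared coefficients total at most $2\|\delta''\|_2^2$. By Hoeffding's inequality, it exceeds $2x\|\delta''\|_2$ with probability at most $e^{-x^2}$. Therefore
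$$\Pr\{h\cdot(\lambda-\lambda')>\kappa v_0\}\le e^{-x^2}.\tag{8}$$

By (7) and (8), the probability in (ii) is at most $2e^{-(1+2\kappa)x^2/2}\le8p\,e^{-\kappa\ell_0/2}\le p/8$. □

**Lemma 11** *There is an integer constant $a\ge1$ with the following property. Under (6), a randomized algorithm constructs, in time polynomial in $M2^\ell$, a number $v$ and a normalized instance of* **MED** *with $T,K\le M2^{a\ell}$. With probability at least $0.9$, $z^*\ge v$ if the formula is satisfiable, and $z^*\le v-\ell/(a\sqrt M)$ if it is $g$-unsatisfiable.*

*Proof* A *random balancing row* uses $N$ new signs and has entry $v_0+\omega_u-\frac1N\sum_{u'}\omega_{u'}$ throughout sector $u$. Its value is $v_0+\sum_u\omega_u\delta_u$.

Put $\alpha=\kappa v_0/c_1$, and choose a power of two $p'$ between $\frac14c_1^{-1}e^{-4c_1x^2}$ and $c_1^{-1}e^{-4c_1x^2}$. By Theorem 9(ii) and symmetry, if $\mathcal K(\delta,2x)>\kappa v_0$, a balancing row has value below $v_0-\alpha$ with probability at least $p'$.

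Let $A$ consist of $P$ independent test rows and $Q$ independent balancing rows, where
$$P=\Big\lceil\frac{3c_2M\log(1/p)}p\Big\rceil,\qquad Q=\Big\lceil\frac{\max\{2P,\ 6c_2M\log(1/p')\}}{p'}\Big\rceil.$$
Put $k=Q+\lceil pP/2\rceil$. Test rows lie in the span of the vectors $h_e$, which has dimension at most $3M$. Balancing rows are affine functions of $N\le6M$ signs. For a fixed portfolio, comparing the value of a row with a threshold defines a halfspace. Hence, with probability at least $0.98$, Theorem 9(iii) holds for both samples, simultaneously for all portfolios. Assume that it does.

In the satisfiable case, use the portfolio of Lemma 10(i). All balancing rows have value $v_0$, and at least $3pP/4$ test rows have value at least $v_0$. So $(A\lambda)_{[k]}\ge v_0$.

In the $g$-unsatisfiable case, let $\lambda$ be any portfolio.

- If $\mathcal K(\delta,2x)>\kappa v_0$, at least $3p'Q/4>P$ balancing rows have value below $v_0-\alpha$.
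- Otherwise, by Lemma 10(ii) and $\alpha\le\kappa v_0$, at most $3pP/8$ test rows reach $v_0-\alpha$.

In both cases fewer than $k$ rows reach $v_0-\alpha$.

All entries lie in $[-3,3]$. Map this interval affinely onto $[0,1]$, let $v$ be the image of $v_0$, and apply Lemma 1. The gap is $\alpha/6=\Omega(\ell/\sqrt M)$. Since $1/p$ and $1/p'$ are $2^{O(\ell)}$, both dimensions are at most $M2^{O(\ell)}$. □

**Theorem 12** *Under randomized Gap-ETH there are constants $c,C_0,\varepsilon_0>0$ with the following property. Let $\varepsilon(n)^2$ be rational and computable in time polynomial in $n$. Suppose that, for large $n$, $\varepsilon(n)$ is nonincreasing, $n\varepsilon(n)^2$ is nondecreasing, and $C_0/\sqrt n\le\varepsilon(n)\le\varepsilon_0$. Put*
$$\Phi(n)=\varepsilon(n)^{-2}\log^2\big(n\varepsilon(n)^2\big).$$
*Then no algorithm solves normalized* **MED** *with error $\varepsilon(n)$ in time $2^{c\Phi(n)}$.*

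*Proof* Write $\varepsilon=\varepsilon(n)$ and $b=n\varepsilon^2$, and take $C_0\ge2$. For large $n$, the assumptions imply that $\Phi$ is nondecreasing and that $\Phi(2n)\le8\Phi(n)$. Also
$$\log n=\log\varepsilon^{-2}+\log b\le\log\Phi(n)+\sqrt{\Phi(n)},\tag{9}$$
so $\Phi$ is unbounded.

Put $D=25a^4$. Given a formula with $M$ clauses, $M$ large, choose a power of two $n$ with $DM\le\Phi(n)\le8DM$. By (9), $n=2^{O(\sqrt M)}$. Let $\ell=\lfloor(\log b)/(2a)\rfloor$. If $C_0$ is large, then $\ell\ge\ell_0$ and $\ell\ge(\log b)/(4a)$. If $\varepsilon_0$ is small, then
$$\ell^2\le\varepsilon^2\Phi(n)\le8D\varepsilon_0^2M\le\eta M.$$
So Lemma 11 applies. Using $\log^2b\le5\sqrt b$, the dimensions of its instance are at most
$$M2^{a\ell}\le\frac{\Phi(n)\sqrt b}D=n\,\frac{\log^2b}{D\sqrt b}\le n.$$
Duplicate columns until $K=n$. The gap is
$$\frac\ell{a\sqrt M}\ge\frac{\log b}{4a^2}\sqrt{\frac D{\Phi(n)}}=\frac54\,\varepsilon.$$

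The supposed algorithm thus decides Gap-3SAT$(d,g)$ with bounded error in time $2^{8cDM+O(\sqrt M)}$. For $c<c_0/(8D)$ this contradicts the hypothesis. □

Theorem 12 also holds for **MEDV**, because (2) is vacuous on normalized instances when $\sigma^2=1/4$. For constant $\varepsilon\le\varepsilon_0$ the bound is $n^{\Omega(\varepsilon^{-2}\log n)}$. For $\varepsilon=C_0/\sqrt n$ it is $2^{\Omega(n)}$.

## 4 Bounds from the mean and from sparse portfolios

### 4.1 Bound from the mean

The first bound follows from the classical inequality between mean, median and standard deviation [14].

**Lemma 13** *A portfolio that maximizes the mean subject to (2) has error at most $2\sigma$ in* **MEDV**.

*Proof* The median minimizes the sum of absolute deviations. Thus every feasible return array satisfies
$$|\bar z-\operatorname{med}\{z\}|\le\frac1T\sum_i|z_i-\operatorname{med}\{z\}|\le\frac1T\sum_i|z_i-\bar z|\le\sigma.$$
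The largest feasible mean is therefore at least $z^*-\sigma$. A portfolio that attains it has median at least $z^*-2\sigma$. □

The largest mean can be approached to any precision by bisection and convex quadratic programming [16]. This gives error $(2+\delta)\sigma$ in polynomial time. By Theorem 8, the constant 2 is optimal unless P = NP.

### 4.2 Bounds from sparse portfolios

From now on $R$ is normalized, the objective is $(R\lambda)_{[k]}$ for an arbitrary rank $k$, and $z^*$ is its optimal value. Let $\Delta_m$ be the set of averages of $m$ unit vectors of $\mathbf R^K$, with repetitions allowed. The next lemma is the sampling argument of [4,9,19].

**Lemma 14** *Let $0<\varepsilon\le1/2$ and $m=\lceil\ln(6/\varepsilon)/(2\varepsilon^2)\rceil$. Suppose that some portfolio gives value at least $v$ to every row of a set $X$. Then some $\mu\in\Delta_m$ gives value at least $v-\varepsilon$ to all but at most $\varepsilon|X|/6$ rows of $X$.*

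*Proof* Draw $m$ columns independently according to the portfolio and average them. By Hoeffding's inequality, each row of $X$ falls below $v-\varepsilon$ with probability at most $e^{-2m\varepsilon^2}\le\varepsilon/6$. Some outcome has no more such rows than their expected number. □

To control every row, $m$ must grow with $T$.

**Theorem 15** (Reis and Rothvoss [24, Corollary 5]) *There is an absolute constant $C$ such that for every $\lambda\in\Delta$ and $m\ge1$, some $\mu\in\Delta_m$ satisfies*
$$\|R\lambda-R\mu\|_\infty\le C\sqrt{\frac{\log(2+2T/m)}m}.$$

The case $m>T$ follows from the case $m=T$ by appending zero rows.

*Example 1* Portfolios with a bounded number of assets give no guarantee on their own. For each set of $m$ columns, take the row that is 0 on these columns and 1 elsewhere. Apply Lemma 1 with $k$ equal to the number of these rows. The uniform portfolio has median $1-m/K$, while every portfolio with at most $m$ assets has median 0.

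## 5 Approximation algorithms

### 5.1 Half of the optimum in polynomial time

Fix a rational $\varepsilon\in(0,1/2]$ and take $m$ from Lemma 14. For a target $v\in[0,1]$, let
$$H(\lambda)=\{i:(R\lambda)_i\ge v-\varepsilon\}.$$
We look for two portfolios with $|H(\lambda)\cup H(\mu)|\ge k$. Since $R\ge0$, their average gives value at least $(v-\varepsilon)/2$ to $k$ rows.

The key point is that failure is informative. If no sparse $\mu$ completes the current $\lambda$, then one of the unions $H(\lambda)\cup H(\mu)$ almost coincides with an optimal set of rows. A single portfolio can then cover nearly all of this union. To find it, for a set $U$ of rows we minimize the *shortfall*
$$\sum_{i\in U}\max\{0,\ v-(R\nu)_i\}\qquad\text{over }\nu\in\Delta,\tag{10}$$
which is a linear program.

```
Subroutine Two-Portfolios(v)

Let λ be the uniform portfolio
Repeat ⌊log T⌋ + 2 times

   Mixing:
   If |H(λ) ∪ H(μ)| ≥ k for some μ in Δ_m Then
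      Return (λ + μ)/2
   End If

   Repairing:
   For every μ in Δ_m
      Let ν(μ) solve (10) with U = H(λ) ∪ H(μ)
   End For
   Replace λ by a ν(μ) that maximizes |H(ν(μ))|

End Repeat
Return λ

End Subroutine
```

Call $k-|H(\lambda)|$ the *deficit* of $\lambda$.

**Lemma 16** *Let $v\le z^*$. If Mixing fails for a portfolio with deficit $D$, then $D\ge1$, and Repairing produces a portfolio with deficit at most $D/2$.*

*Proof* Mixing succeeds whenever $D\le0$, so $D\ge1$. Let $\lambda^*$ be optimal, and let $S^*$ be a set of exactly $k$ rows with value at least $v$ under $\lambda^*$. Apply Lemma 14 to $X=S^*\setminus H(\lambda)$, obtaining $\mu$. Put $U=H(\lambda)\cup H(\mu)$.

Since Mixing fails, $|U|<k$. Therefore
$$(1-\varepsilon/6)|X|\le|U\setminus H(\lambda)|<D.$$
The number $f=|S^*\setminus U|$ of optimal rows missing from $U$ thus satisfies
$$f\le\frac{\varepsilon|X|}6\le\frac{\varepsilon D}{6-\varepsilon}.$$

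Because $|U|<|S^*|$, we also have $|U\setminus S^*|<f$. Only the rows of $U\setminus S^*$ contribute to the shortfall of $\lambda^*$, and each contributes at most 1. So the optimum of (10) is at most $f$.

Every row of $U$ outside $H(\nu(\mu))$ contributes more than $\varepsilon$ to this optimum. There are consequently at most $f/\varepsilon$ such rows. As $|U|\ge k-f$, the deficit of $\nu(\mu)$ is at most
$$f+\frac f\varepsilon\le\frac{1+\varepsilon}{6-\varepsilon}\,D\le\frac D2.\qquad\square$$

**Theorem 17** *For every normalized matrix, every rank $k$ and every rational $\varepsilon\in(0,1/2]$, a deterministic algorithm finds, in time $K^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, a portfolio with*
$$(R\lambda)_{[k]}\ge\frac12\max_{\lambda'\in\Delta}(R\lambda')_{[k]}-\varepsilon.$$
*In particular, every constant error above $1/2$ is attainable for normalized* **MED** *in polynomial time.*

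*Proof* Run the subroutine for every multiple $v$ of $\varepsilon$ in $[0,1]$, and keep the best output. One target satisfies $z^*-\varepsilon<v\le z^*$. For this target the initial deficit is at most $T$. By Lemma 16, Mixing can fail at most $\lfloor\log T\rfloor+1$ times. It therefore succeeds, and the output gives value at least $(v-\varepsilon)/2>z^*/2-\varepsilon$ to $k$ rows.

Each round solves at most $K^m$ linear programs, whose coefficients come from $R$ and $v$ only. Finally, the error is at most $z^*/2+\varepsilon\le1/2+\varepsilon$. □

Theorems 5 and 17 together show that, under ETH, the infimum of the errors attainable in polynomial time for normalized **MED** is exactly $1/2$.

### 5.2 Arbitrary accuracy with side constraints

A sparse portfolio may violate a risk constraint. We therefore use it only to select rows, and recover the weights by convex optimization.

**Theorem 18** *Let $R$ be normalized. Let $\Lambda\subseteq\Delta$ be a nonempty set defined by rational linear inequalities, possibly with auxiliary variables, and optionally by (2). For every rank $k$ and $\varepsilon\in(0,1)$, one can find $\lambda\in\Lambda$ with $(R\lambda)_{[k]}$ within $\varepsilon$ of the maximum over $\Lambda$, in time*
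$$2^{O(\varepsilon^{-2}\log(2+\varepsilon^2T)\log(2+\varepsilon^2K))}.$$

*Proof* Let $\lambda^*$ be optimal over $\Lambda$, with value $z^*$. Take $m=\lceil C'\varepsilon^{-2}\log(2+\varepsilon^2T)\rceil$, for a large absolute constant $C'$. By Theorem 15, some $\mu\in\Delta_m$ has $\|R\mu-R\lambda^*\|_\infty\le\varepsilon/3$.

For every $\mu\in\Delta_m$, let $S_\mu$ index the $k$ largest entries of $R\mu$. Maximize $\min_{i\in S_\mu}(R\lambda)_i$ over $\Lambda$ to within $\varepsilon/3$, and keep the best portfolio found. Each maximization is done by bisection on the value, using linear or convex quadratic programming [16].

For the $\mu$ above, every row of $S_\mu$ has value at least $z^*-\varepsilon/3$ under $\mu$. It thus has value at least $z^*-2\varepsilon/3$ under $\lambda^*$. So the output has $k$ rows of value at least $z^*-\varepsilon$.

The time bound follows from $|\Delta_m|\le(e(1+K/m))^m\le(e(1+\varepsilon^2K))^m$. □

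Bounds on Conditional Value-at-Risk, mean absolute deviation and maximum loss, three of the risk measures used in [7], all define sets $\Lambda$ of this form. For $\varepsilon^2n\ge2$ the exponent is $O(\varepsilon^{-2}\log^2(\varepsilon^2n))$. It matches Theorem 12, and for constant $\varepsilon$ it matches Theorems 5 and 7.

## 6 Future research

The results locate the polynomial time threshold of the Optimal Median Problem and the time needed for small errors, under the stated hypotheses. They do not decide whether error exactly $1/2$ is attainable in polynomial time. It is also open whether Theorem 12 follows from ETH, or from a deterministic reduction.

All bounds concern the worst case, and we have not tested the algorithms on market data. The instances of Sect. 3.2 depend on enforcing the variance bound very precisely. A natural next question is whether the constant 2 of Lemma 13 can be improved when that bound may be exceeded by a small fixed percentage.

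## References

1. Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with multiple Merlins. Proceedings of CCC, pp. 44–55 (2014)
2. Abboud, A., Rubinstein, A., Williams, R.: Distributed PCP theorems for hardness of approximation in P. Proceedings of FOCS, pp. 25–36 (2017)
3. Ahmed, S., Xie, W.: Relaxations and approximations of chance constraints under finite distributions. Math. Program. **170**, 43–65 (2018)
4. Althöfer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. **199**, 339–355 (1994)
5. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
6. Austrin, P., Braverman, M., Chlamtáč, E.: Inapproximability of NP-complete variants of Nash equilibrium. Theory Comput. **9**, 117–142 (2013)
7. Benati, S.: Using medians in portfolio optimization. J. Oper. Res. Soc. **66**, 720–731 (2015)
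8. Benati, S., Rizzi, R.: The optimal statistical median of a convex set of arrays. J. Glob. Optim. **44**, 79–97 (2009)
9. Cheng, Y., Cheung, H.Y., Dughmi, S., Emamjomeh-Zadeh, E., Han, L., Teng, S.-H.: Mixture selection, mechanism design, and signaling. Proceedings of FOCS (2015). arXiv:1508.03679
10. Diakonikolas, I., Kane, D.M., Manurangsi, P.: The complexity of adversarially robust proper learning of halfspaces with agnostic noise. Proceedings of NeurIPS (2020). arXiv:2007.15220
11. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3), Article 12 (2007)
12. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128 (2016)
13. Har-Peled, S., Sharir, M.: Relative $(p,\varepsilon)$-approximations in geometry. Discrete Comput. Geom. **45**, 462–496 (2011)
14. Hotelling, H., Solomons, L.M.: The limits of a measure of skewness. Ann. Math. Stat. **3**, 141–142 (1932)
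15. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
16. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
17. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
18. Li, Y., Long, P.M., Srinivasan, A.: Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci. **62**, 516–527 (2001)
19. Lipton, R.J., Markakis, E., Mehta, A.: Playing large games using simple strategies. Proceedings of ACM EC, pp. 36–41 (2003)
20. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. Proceedings of ICALP (2017)
21. Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proc. Am. Math. Soc. **109**, 517–522 (1990)
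22. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. **43**, 425–440 (1991)
23. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
24. Reis, V., Rothvoss, T.: Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614 (2022)
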